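# An Arrhenius Law with a Doubled Barrier for Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how Stein Variational Gradient Descent (SVGD) moves mass between the modes of a target $\pi\propto e^{-U/\varepsilon}$ on $\mathbb R^d$. Langevin dynamics crosses an energy barrier of height $H$ in time $e^{H/\varepsilon}$. We prove that SVGD takes the square of this time. In the population limit, for Matérn and related kernels of any fixed bandwidth, a warm start with wrong mode weights is corrected after $e^{(2H+o(1))/\varepsilon}$ iterations and no sooner. For narrow Gaussian kernels we compute the exact prefactor and show that the weights follow a quadratic kinetic equation, so that a spurious mode empties only at an algebraic rate. For these kernels we also show that a system of fewer than $e^{(H-\delta)/\varepsilon}$ particles, started in the lower part of the wells, never sends a particle across the barrier. As a consequence, any rate in KL divergence for SVGD under a log-Sobolev inequality with constant $\lambda$ must allow for $\lambda^{-2+o(1)}$ iterations. All results concern the discrete-time algorithm.

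## 1 Introduction

Bayesian computation requires samples from a distribution $\pi\propto e^{-V}$ on $\mathbb R^d$ whose normalizing constant is unknown. Many samplers can be read as descent methods for the functional $\mu\mapsto \mathrm{KL}(\mu|\pi)$. The reference method is Langevin dynamics, which decreases this functional at the rate given by the log-Sobolev constant $\lambda$ of $\pi$. Its weakness is multimodality. When $V=U/\varepsilon$ and $U$ has two wells separated by a barrier of height $H$, the relaxation time follows the Arrhenius law $1/\lambda=e^{(H+o(1))/\varepsilon}$.

Stein Variational Gradient Descent (SVGD; Liu and Wang, 2016) replaces the noise of Langevin dynamics by a deterministic interaction between particles. Korba et al. (2020) proved a descent lemma for SVGD and deduced an $O(1/n)$ rate for the average Stein Fisher information. They stressed that this rate, in contrast with most guarantees for Langevin Monte Carlo, needs neither convexity nor a log-Sobolev inequality. They then asked for rates in KL under such an inequality, and for a joint bound in the number $n$ of iterations and the number $N$ of particles. Behind these questions is a comparison: on the nonconvex targets that the descent lemma covers, is SVGD faster or slower than Langevin dynamics, and by how much?

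We answer this for double-well targets in any fixed dimension. The barrier counts twice.

- **Arrhenius law (Theorem 3).** Take any fixed kernel whose reproducing kernel Hilbert space (RKHS) contains the test functions. From a warm start, the mode weights are frozen until time $e^{(2H-\delta)/\varepsilon}$, and are correct at most iterations after time $e^{(2H+\delta)/\varepsilon}$. Both bounds come from the descent lemma.
- **Eyring–Kramers law (Theorem 4).** Take a Gaussian kernel with polynomially small bandwidth and an arbitrary fixed initial density of finite entropy and variance. On an explicit time scale, the mass of the shallower well converges to the solution of $w'=-w^2+\alpha(1-w)^2$.
- **Trapping of particles (Theorem 6).** For Gaussian kernels of bandwidth $\varepsilon^p$, $p>1$, the lower bound on the time holds for every $N$ and every initialization. If $N\le e^{(H-\delta)/\varepsilon}$, particles started low in the wells never change well.

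Section 2 collects facts on energy landscapes. Section 3 presents SVGD and reviews related work. Section 4 explains the factor two informally, in continuous time. Sections 5 and 6 state the results for infinitely and finitely many particles. The remaining proofs are in the appendix.

## 2 Preliminaries on energy landscapes

We write $\mu(f)=\int f\,d\mu$, and $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment. The norms $\|\cdot\|_1,\|\cdot\|_2$, and integrals without a specified measure, refer to Lebesgue measure. Limits are taken as $\varepsilon\to0$ with $U$ and $d$ fixed, and $\varepsilon$ is always assumed small enough. Constants $c,C>0$ do not depend on $\varepsilon$ and may change from line to line.

### 2.1 Double wells

Throughout, $V=U/\varepsilon$ and $\pi\propto e^{-V}$, with the following assumption.

**(A₁)** $U$ is smooth, $\min U=0$, its second and third derivatives are bounded, and $\nabla^2U\succeq c\,\mathrm{Id}$ outside a ball. It has exactly three critical points, all nondegenerate: two local minima $m_1,m_2$, and a saddle $z$ at which $\nabla^2U$ has one negative eigenvalue $-\varkappa$.

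The set $\{U<U(z)\}$ has two connected components $D_1\ni m_1$ and $D_2\ni m_2$, the *wells*. The set $\{U<E\}$ is connected for every $E>U(z)$. The depths of the wells are $H_i=U(z)-U(m_i)$, labelled so that $H:=H_1\le H_2$. On $D_i$ we put $u_i=U-U(m_i)$. Nondegeneracy and compactness give
$$|\nabla U|^2\ge c\,u_i(H_i-u_i)\quad\text{on }D_i. \tag{1}$$
Let $\Omega_i\supset D_i$ be the basin of attraction of $m_i$ for $\dot x=-\nabla U(x)$. The two basins cover $\mathbb R^d$ up to a null set. We also fix closed balls $O_i\subset D_i$, centred at $m_i$, on which $U$ is strongly convex.

### 2.2 Log-Sobolev constant and capacity

We use two published results. First, $\pi$ satisfies the log-Sobolev inequality $\mathrm{KL}(\mu|\pi)\le\frac1{2\lambda}\mu(|\nabla\log\frac\mu\pi|^2)$ with
$$\lambda=e^{-(H+o(1))/\varepsilon} \tag{2}$$
(Menz and Schlichting, 2014). Langevin dynamics therefore reaches any fixed accuracy in KL in time $e^{(H+o(1))/\varepsilon}$. In discrete time, the proximal sampler does so in $e^{(H+o(1))/\varepsilon}$ iterations (Chen et al., 2022).

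The second result concerns the operator
$$\mathcal Lf=\tfrac12\Delta f-\nabla V\cdot\nabla f=\tfrac12e^{2V}\operatorname{div}(e^{-2V}\nabla f).$$
Up to a time change, it generates Langevin dynamics at *half* the temperature. Let $\Gamma_i$ be closed smooth sets with $B(m_i,\varepsilon)\subset\Gamma_i\subset O_i$. Let $h(x)$ be the probability that the diffusion generated by $\mathcal L$ and started at $x$ hits $\Gamma_1$ before $\Gamma_2$. Theorem 3.1 of Bovier et al. (2004), applied at temperature $\varepsilon/2$, gives
$$\mathrm{cap}:=\frac12\int|\nabla h|^2e^{-2V}=(1+o(1))\,\frac{\varkappa\,(\boldsymbol\pi\varepsilon)^{d/2}}{2\boldsymbol\pi\varepsilon\,|\det\nabla^2U(z)|^{1/2}}\;e^{-2U(z)/\varepsilon}, \tag{3}$$
where $\boldsymbol\pi=3.14\ldots$

## 3 Presentation of SVGD

### 3.1 The algorithm and the Stein Fisher information

Let $k$ be a positive semi-definite kernel with RKHS $\mathcal H_0$, and let $\mathcal H=\mathcal H_0^d$. We make the kernel assumption of Korba et al. (2020).

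**(A₂)** $k$ is $C^2$, and $\|k(x,\cdot)\|_{\mathcal H_0}\le B$, $\|\nabla_xk(x,\cdot)\|_{\mathcal H}\le B$ for all $x$.

For $\phi\in\mathcal H$, the quantities $|\phi(x)|$, $|\operatorname{div}\phi(x)|$ and $\|\nabla\phi(x)\|_{HS}$ are then at most $B\|\phi\|_{\mathcal H}$. SVGD with step size $\gamma$ is the iteration
$$\mu_{n+1}=(\mathrm{Id}-\gamma g_{\mu_n})_\#\mu_n,\qquad g_\mu=\int\big[k(x,\cdot)\nabla V(x)-\nabla_xk(x,\cdot)\big]\,d\mu(x). \tag{4}$$
We call $n\gamma$ the *time*. The Stein Fisher information, or squared kernel Stein discrepancy, is $I(\mu)=\|g_\mu\|_{\mathcal H}^2$. With the Stein operator $\mathcal A\phi=\nabla V\cdot\phi-\operatorname{div}\phi$, the reproducing property gives
$$\mu(\mathcal A\phi)=\langle g_\mu,\phi\rangle_{\mathcal H},\qquad\text{hence}\qquad|\mu(\mathcal A\phi)|\le\|\phi\|_{\mathcal H}\sqrt{I(\mu)}. \tag{5}$$

### 3.2 The descent lemma

The next statement is the descent lemma of Korba et al. (2020), combined with the induction of Salim et al. (2022). Appendix A.1 recalls its short proof in order to track $\varepsilon$.

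**Lemma 1.** Assume (A₁) and (A₂). For every $C_0$ there is $c_0=c_0(U,C_0)>0$ with the following property. If $\mathrm{KL}(\mu_0|\pi)\le C_0/\varepsilon$ and
$$\gamma B^2\le c_0\,\varepsilon, \tag{6}$$
then
$$\gamma\sum_{n\ge0}I(\mu_n)\le2\,\mathrm{KL}(\mu_0|\pi),\qquad\sup_n\mu_n(U)\le2\varepsilon\big(\mathrm{KL}(\mu_0|\pi)+C\big). \tag{7}$$

For all the kernels considered below, (6) allows a step size that is polynomial in $\varepsilon$. Time and number of iterations then have the same exponential order.

### 3.3 Related work

Liu (2017) identified the gradient flow structure of SVGD, and Lu et al. (2019) justified its mean-field limit. The $O(1/n)$ bound of Korba et al. (2020) has been extended to wider classes of targets by Salim et al. (2022) and Liu et al. (2026), the latter covering all Gaussian mixtures. Finite-particle guarantees are due to Shi and Mackey (2023), Banerjee et al. (2025) and Balasubramanian et al. (2026). Rates in stronger metrics are known for special weighted kernels (Duncan et al., 2023; Carrillo et al., 2024) and near equilibrium on the torus (Chizat et al., 2026). None of these results identifies the dependence on an energy barrier.

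It is well documented that SVGD misses modes and misjudges their weights (Chang et al., 2020; D'Angelo and Fortuin, 2021). The closest theoretical result is that of Wenliang and Kanagawa (2020): at a wrongly weighted mixture, the SVGD direction tends to zero as the components separate. This describes one update and does not control a trajectory, along which a small Stein Fisher information may grow. McBride et al. (2026) discuss exponentially slow mixing for Wasserstein gradient flows. To our knowledge, neither the exponent nor the limiting kinetics was known for SVGD.

Three of our tools have precedents. Gorham and Mackey (2017) test (5) against a Lyapunov-type field to obtain tightness. The reduction of the linear Fokker–Planck equation to a kinetic equation is due to Peletier et al. (2010), and the use of a capacity test function for that purpose to Evans and Tabrizian (2016). Writing a kernel as a convolution square goes back to Lions and Mas-Gallic (2001). Carrillo et al. (2026) use this device, with commutator estimates, to derive the small-bandwidth limit of SVGD for a fixed potential on bounded time intervals. We need estimates that remain valid over exponentially long times.

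## 4 Continuous-time dynamics of SVGD

This section is heuristic and is not used in the proofs. When the step size and the bandwidth tend to zero, SVGD becomes the local equation (Lu et al., 2019; Carrillo et al., 2026)
$$\partial_t\rho=\operatorname{div}\big(\rho(\nabla\rho+\rho\nabla V)\big),\qquad\text{that is,}\qquad\frac{d}{dt}\int f\rho=\int\rho^2\,\mathcal Lf. \tag{8}$$
Mass therefore moves as under Langevin dynamics at temperature $\varepsilon/2$, with a clock that runs at the speed of the local density. The density at the saddle is of order $e^{-H/\varepsilon}$. It enters the flux once as the amount of mass that can move, and once more as the speed of that mass.

Suppose that $\rho$ is in local equilibrium, so that $\rho\approx w_ie^{-V}/\nu_i$ near $m_i$, where $\nu_i=\int_{O_i}e^{-V}$. Taking $f=h$ in (8) gives
$$\frac{dw_1}{dt}\approx-\frac{\mathrm{cap}}{\nu_1^2}\,w_1^2+\frac{\mathrm{cap}}{\nu_2^2}\,w_2^2 .$$

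The actual algorithm is nonlocal and has no smoothing effect or maximum principle. Nothing keeps its density at the saddle exponentially small, and a wide kernel lets the mass in the wells push on the saddle directly. Our approach is to bound every such effect by a small multiple of $I(\mu_n)$, rather than of $\sqrt{I(\mu_n)}$. By (7), errors of this form are summable over all time.

## 5 Metastability of SVGD

### 5.1 The Arrhenius law

We begin with a non-asymptotic inequality that turns the descent lemma into a lower bound on the running time.

**Proposition 2.** Assume the hypotheses of Lemma 1. Let $\chi\in C_c^2(\mathbb R^d)$, and suppose that $\phi\in\mathcal H$ and $\eta\ge0$ satisfy $\mathcal A\phi\ge|\nabla\chi|-\eta$ on $\mathbb R^d$. Then for all $n$,
$$|\mu_n(\chi)-\mu_0(\chi)|\le\big(2B\|\phi\|_{\mathcal H}+\gamma B^2\|\nabla^2\chi\|_\infty\big)\mathrm{KL}(\mu_0|\pi)+B\eta\sqrt{2n\gamma\,\mathrm{KL}(\mu_0|\pi)}.$$

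*Proof.* Write $I_j=I(\mu_j)$. We have $|g_{\mu_j}|\le B\sqrt{I_j}$, and (5) gives $\mu_j(|\nabla\chi|)\le\|\phi\|_{\mathcal H}\sqrt{I_j}+\eta$. By Taylor's formula,
$$|\mu_{j+1}(\chi)-\mu_j(\chi)|\le\gamma B\|\phi\|_{\mathcal H}I_j+\gamma B\eta\sqrt{I_j}+\tfrac12\gamma^2B^2\|\nabla^2\chi\|_\infty I_j .$$
Sum over $j<n$, and use (7) and the Cauchy–Schwarz inequality. ∎

If the first term of the bound is small, moving a fixed amount of mass takes time at least of order $\eta^{-2}/\mathrm{KL}(\mu_0|\pi)$. We construct a suitable $\phi$ under the following assumption.

**(A₃)** The kernel does not depend on $\varepsilon$, and $C_c^\infty(\mathbb R^d)\subset\mathcal H_0$.

Assumptions (A₂) and (A₃) hold for Matérn kernels of smoothness greater than one and for $C^2$ Wendland kernels, at any bandwidth. They still hold after adding any other fixed kernel that satisfies (A₂).

**Theorem 3.** Assume (A₁)–(A₃), $H_1=H_2=H$, $\mathrm{KL}(\mu_0|\pi)=o(1/\varepsilon)$ and (6). For every $\delta>0$:

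(i) uniformly over $n\gamma\le e^{(2H-\delta)/\varepsilon}$, $\quad|\mu_n(\Omega_1)-\mu_0(\Omega_1)|\to0$;

(ii) uniformly over $n\gamma\ge e^{(2H+\delta)/\varepsilon}$, $\quad\frac1n\sum_{j<n}|\mu_j(\Omega_1)-\pi(\Omega_1)|\to0$.

In particular, suppose that the initial error $|\mu_0(\Omega_1)-\pi(\Omega_1)|$ is bounded away from zero, and let $n_*$ be the first iteration at which it has been halved. Then
$$\varepsilon\log(n_*\gamma)\longrightarrow2H .$$

The case $H_1=H_2$ is the one in which both modes keep a positive weight under $\pi$. The hypothesis on $\mu_0$ covers every mixture of the Laplace approximations at $m_1$ and $m_2$.

*Sketch of the proof.* Take $\phi=\varepsilon\zeta(U)\nabla U$ in one well, where $\zeta$ is of order one just below the level of the saddle. Then $\mathcal A\phi$ is essentially $(\zeta-\varepsilon\zeta')|\nabla U|^2$. It stays nonnegative while $\zeta$ decreases almost like $e^{(U-H)/\varepsilon}$ towards the bottom of the well. This gives $\eta\approx e^{-H/\varepsilon}$ together with $\|\phi\|_{\mathcal H}=O(\varepsilon)$. For (ii), we solve a Stein equation with a field of norm about $e^{H/\varepsilon}$. The full proof is in Appendix B.1.

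### 5.2 The Eyring–Kramers law

The Gaussian kernel does not satisfy (A₃). We treat it when its bandwidth is polynomially small.

**(A₄)** $k(x,y)=(\omega*\omega)(x-y)$, where $\omega$ is the density of $\mathcal N(0,\ell^2\mathrm{Id})$ and $\ell=\varepsilon^p$ for some fixed $p>1$.

Then $k(x,x)\asymp\ell^{-d}$, and (A₂) holds with $B^2\asymp\ell^{-d-2}$. Another normalization of $k$ would only rescale $\gamma$. Define
$$r_\varepsilon=\frac{\varkappa\,\det\nabla^2U(m_1)}{2\boldsymbol\pi\varepsilon\,(4\boldsymbol\pi\varepsilon)^{d/2}\,|\det\nabla^2U(z)|^{1/2}}\;e^{-2H/\varepsilon},\qquad
\alpha=\begin{cases}\dfrac{\det\nabla^2U(m_2)}{\det\nabla^2U(m_1)}&\text{if }H_1=H_2,\\[2mm]0&\text{if }H_1<H_2.\end{cases}$$

**Theorem 4.** Assume (A₁). There is $p_0=p_0(U)$ such that the following holds under (A₄) with $p\ge p_0$. Let $\mu_0\in\mathcal P_2$ be a fixed density with $\int\mu_0\log\mu_0<\infty$, so that $\mathrm{KL}(\mu_0|\pi)\le C_0/\varepsilon$, and let $\gamma$ satisfy (6). Then for every $t>0$,
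$$\mu_{\lfloor t/(\gamma r_\varepsilon)\rfloor}\ \longrightarrow\ w(t)\,\delta_{m_1}+(1-w(t))\,\delta_{m_2}\quad\text{weakly},$$
where
$$w'=-w^2+\alpha(1-w)^2,\qquad w(0)=\mu_0(\Omega_1). \tag{9}$$

The theorem describes the last iterate, and it needs neither a warm start nor equal depths. Its proof, in Appendix B.2, makes the computation of Section 4 rigorous.

**Remark 1.** For Langevin dynamics the corresponding kinetic equation is linear, so a spurious mode empties exponentially fast on the time scale $e^{H/\varepsilon}$. For SVGD with $H_1<H_2$, equation (9) gives $w(t)=w(0)/(1+w(0)t)$. The decay is only algebraic, on a time scale that is already squared.

### 5.3 Consequence for rates under a log-Sobolev inequality

The following corollary constrains any answer to the first question of Korba et al. (2020).

**Corollary 5.** Fix $d$ and a kernel that either satisfies (A₂) and (A₃), or is Gaussian with any fixed bandwidth. There are targets $\pi$ that satisfy a log-Sobolev inequality with constant $\lambda\to0$ and have $\|\nabla^2\log\pi\|_\infty=O(\log\frac1\lambda)$, and there are initial laws with $\mathrm{KL}(\mu_0|\pi)=\log2$, with the following property. For every $\delta>0$ and every step size $\gamma\le c/\log\frac1\lambda$,
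$$\mathrm{KL}(\mu_n|\pi)\ge\log2-o(1)\qquad\text{for all }n\le\lambda^{-2+\delta}.$$

*Proof.* Take a symmetric double well and $\mu_0=\pi(\cdot\,|\,\Omega_1)$. Under (A₃), Theorem 3(i) and (2) give $\mu_n(\Omega_1)\to1$, whereas $\pi(\Omega_1)=\frac12$. The data processing inequality concludes.

For the Gaussian kernel, use Theorem 6(i) below with $p=2$, and dilate space by a constant multiple of $1/\ell$. The bandwidth becomes fixed and KL is unchanged. The Hessian bound and $\lambda$ are multiplied by a constant times $\ell^2$. The step size becomes a constant times $\gamma\ell^{-d-2}$, so (6) allows steps up to $c\varepsilon$. ∎

## 6 Finite number of particles regime

With $N$ particles, the algorithm is (4) started from $\mu_0=\frac1N\sum_j\delta_{X_0^j}$. The KL divergence is infinite, so Lemma 1 is not available. The next result does not use it. In its statement, the constant $c_0$ in (6) is arbitrary.

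**Theorem 6.** Assume (A₁), (A₄) and (6), and let $\delta>0$.

(i) Let $K\subset D_i$ be compact. Uniformly over $\mu_0\in\mathcal P_2$, discrete or not, and over $n\gamma\le e^{(2H_i-\delta)/\varepsilon}$,
$$\mu_n(D_i)\ge\mu_0(K)-o(1).$$

(ii) Suppose that $N\le e^{(H-\delta)/\varepsilon}$ and that $U(X_0^j)\le U(z)-H/2$ for all $j$. Then, for $\varepsilon$ small enough, every particle remains in its initial well for all $n\ge0$.

*Sketch of the proof.* For a discrete measure, (8) fails, because clumping changes the effective repulsion. To leading order, however, clumping can only weaken it. We use this to prove a one-sided version of (8), valid for every probability measure, for a test function $F$ that grows almost like $e^{2V}$. Its source term is about $e^{-2H/\varepsilon}$, which gives (i). The self-interaction of each particle adds a damping of order $1/N$. Hence $\mu_n(F)$ cannot rise above roughly $Ne^{-2H/\varepsilon}$, whereas one particle at the saddle would contribute $1/N$. The full proof is in Appendix B.3.

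**Remark 2.** From an initialization as in (ii), transferring a fixed fraction of the mass requires both $N\ge e^{(H-o(1))/\varepsilon}$ and $n\ge e^{(2H-o(1))/\varepsilon}$. Any joint bound in $(n,N)$ must respect these two thresholds. Each iteration evaluates $N$ gradients, so the total cost is at least $e^{(3H-o(1))/\varepsilon}$, the cube of the Langevin relaxation time.

## 7 Conclusion

The Stein Fisher information decreases along SVGD at a rate that does not see energy barriers. The mode weights see them twice. We have determined the exponent for a large class of fixed kernels, and the prefactor and kinetics for narrow Gaussian kernels.

Several cases are not settled here. Theorem 3 excludes analytic kernels of fixed bandwidth, and it excludes cold starts, from which a wide kernel may drag mass over a barrier. We do not know whether $e^{(H+\delta)/\varepsilon}$ particles suffice for a crossing. Finally, our upper bounds concern the weights and weak convergence, so Corollary 5 is not matched by an upper bound in KL.

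## Appendix A. Background

### A.1 Proof of Lemma 1

The variational formula for KL gives $\mu(V/2)\le\mathrm{KL}(\mu|\pi)+\log\pi(e^{V/2})$. The last term is bounded, by Laplace's method. Thus $\mu(U)\le2\varepsilon(\mathrm{KL}(\mu|\pi)+C)$.

Suppose that $\mathrm{KL}(\mu_n|\pi)\le\mathrm{KL}(\mu_0|\pi)$, and write $g=g_{\mu_n}$, $I=I(\mu_n)$. Since $|x|^2+|\nabla U|^2\le C(1+U)$, we have $\sqrt I\le B(1+\mu_n(|\nabla V|))\le CB/\varepsilon$. For small $c_0$ this gives $\gamma\|\nabla g\|_{HS}\le\frac12$, so $\mathrm{Id}-\gamma g$ is a diffeomorphism. We change variables and use $-\log\det(\mathrm{Id}-M)\le\operatorname{tr}M+\|M\|_{HS}^2$, valid for $\|M\|_{HS}\le\frac12$:
$$\begin{aligned}\mathrm{KL}(\mu_{n+1}|\pi)-\mathrm{KL}(\mu_n|\pi)&=\int\big[V(x-\gamma g)-V(x)-\log\det(\mathrm{Id}-\gamma\nabla g)\big]d\mu_n\\&\le-\gamma\mu_n(\mathcal Ag)+C\gamma^2B^2I/\varepsilon\ \le\ -\gamma I/2 .\end{aligned}$$
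Induction and summation give (7). ∎

### A.2 The Gaussian kernel

Assume (A₄). For $\mu\in\mathcal P_2$, define
$$\rho=\omega*\mu,\qquad\tilde\rho=(e^{2|\cdot|/\ell}\omega)*\mu,\qquad J=\nabla\rho+\omega*(\mu\nabla V),\qquad j=\nabla\rho+\rho\nabla V.$$
Then $g_\mu=\omega*J$ and $I(\mu)=\|J\|_2^2$. We also have $|\nabla\rho|\le\tilde\rho/\ell$, $\|\rho\|_2^2\le C\ell^{-d}$, and
$$|J-j|\le C(\ell/\varepsilon)\,\tilde\rho, \tag{10}$$
because $\nabla V$ is $C/\varepsilon$-Lipschitz. In particular $j\in L^2$. For a bounded $C^1$ vector field $X$ with bounded derivative, integration by parts gives
$$\int\rho\,X\cdot j=\int\rho^2\big(X\cdot\nabla V-\tfrac12\operatorname{div}X\big). \tag{11}$$
For $X=\nabla f$, the right-hand side is $-\int\rho^2\mathcal Lf$.

Call $Z:\mathbb R^d\to(0,1]$ a *slow weight* if $\log Z$ is Lipschitz with constant $O(1/\varepsilon)$. Since $\ell/\varepsilon\to0$, a slow weight satisfies $Z(x)\le e^{|x-y|/\ell}Z(y)$.

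**Lemma 7.** For every slow weight $Z$ and every $\mu\in\mathcal P_2$,
$$\int Z\tilde\rho^2\le C\int Z\rho^2,\qquad\int Z|j|^2\le2I(\mu)+C(\ell/\varepsilon)^2\int Z\rho^2.$$

*Proof.* We have $e^{2|\cdot|/\ell}\omega\le C\,\omega*\omega$. Since $\mu\ge0$, it follows that $\tilde\rho\le C\,\omega*\rho$, and Jensen's inequality gives $\tilde\rho^2\le C\,\omega*(\rho^2)$. The first bound follows from $\omega*Z\le CZ$. The second follows from the first and (10). ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3

By (7), $\sup_n\mu_n(U)\to0$. So $\mu_n$ concentrates on $\{m_1,m_2\}$, uniformly in $n$. We may therefore replace $\mathbf 1_{\Omega_1}$ by any fixed bounded function equal to $1$ near $m_1$ and to $0$ near $m_2$.

By (A₃) and the closed graph theorem, for each compact set $K$ there are $m$ and $C$ such that
$$\|\phi\|_{\mathcal H}\le C\|\phi\|_{C^m}\quad\text{for all smooth fields }\phi\text{ supported in }K. \tag{12}$$
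Fix a small $s>0$.

**Part (i).** Choose $\chi\in C_c^\infty(D_1)$ equal to $1$ on $D_1\cap\{U\le H-3s\}$ and to $0$ on $\{U\ge H-2s\}$. By (1), there is a nonnegative $f\in C_c^\infty((H-4s,H-s))$ such that $f(U)|\nabla U|^2\ge|\nabla\chi|$ on $D_1$. Set
$$\zeta(u)=\int_0^\infty e^{-(1-s)t}f(u+\varepsilon t)\,dt .$$
Then $\zeta\ge0$ and $\varepsilon\zeta'=(1-s)\zeta-f$. Each derivative of $\zeta$ is bounded uniformly in $\varepsilon$. Moreover $\zeta=0$ on $[H-s,\infty)$, and $\zeta\le Ce^{-(1-s)(H-6s)/\varepsilon}$ on $(-\infty,2s]$.

Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,s]$ and to $1$ on $[2s,\infty)$. Define
$$\phi=\varepsilon\,\theta(U)\zeta(U)\nabla U\,\mathbf 1_{D_1}.$$
This field is smooth and supported in a fixed compact set, so (12) gives $\|\phi\|_{\mathcal H}\le C\varepsilon$. On $D_1$,
$$\mathcal A\phi=f|\nabla U|^2+\theta\zeta\,\big(s|\nabla U|^2-\varepsilon\Delta U\big)-\varepsilon\theta'\zeta|\nabla U|^2 .$$
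The middle term is nonnegative by (1). Hence $\mathcal A\phi\ge|\nabla\chi|-\eta$ on $\mathbb R^d$, with $\eta=Ce^{-(1-s)(H-6s)/\varepsilon}$. Proposition 2 and (6) give
$$|\mu_n(\chi)-\mu_0(\chi)|\le C\varepsilon\,\mathrm{KL}(\mu_0|\pi)+C\eta\sqrt{n\gamma/\varepsilon}.$$
For $s$ small in terms of $\delta$, this tends to zero uniformly over $n\gamma\le e^{(2H-\delta)/\varepsilon}$.

**Part (ii).** Let $b_i\in C_c^\infty(D_i)$ take values in $[0,1]$ and equal $1$ near $m_i$. By Laplace's method, $\pi(b_i)$ and $\pi(\Omega_i)$ have the same positive limit. Put $\psi=b_1/\pi(b_1)-b_2/\pi(b_2)$. The function $\psi\pi$ has integral zero and is supported in a fixed compact subset $K$ of the connected open set $\{U<H+s\}$.

We use Bogovskii's right inverse of the divergence (Galdi, 2011, Section III.3). It maps smooth functions with integral zero and support in $K$ to smooth fields supported in a fixed compact subset of that open set. It is linear and continuous for the $C^\infty$ topologies. We obtain a field $X$ with $\operatorname{div}X=-\psi\pi$, each of whose $C^m$ norms is at most polynomial in $1/\varepsilon$.

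The field $\phi=X/\pi$ satisfies $\mathcal A\phi=-\pi^{-1}\operatorname{div}(\pi\phi)=\psi$. By (12), $\|\phi\|_{\mathcal H}\le\varepsilon^{-C}e^{(H+s)/\varepsilon}$. Now (5) and (7) give
$$\frac1n\sum_{j<n}\mu_j(\psi)^2\le\frac{\varepsilon^{-C}e^{2(H+s)/\varepsilon}}{n\gamma}.$$
This tends to zero if $2s<\delta$ and $n\gamma\ge e^{(2H+\delta)/\varepsilon}$. Finally, uniformly in $j$,
$$\mu_j(\psi)=\frac{\mu_j(\Omega_1)-\pi(\Omega_1)}{\pi(\Omega_1)\pi(\Omega_2)}+o(1).$$
This proves (ii). The statement about $n_*$ follows from (i) and (ii). ∎

### B.2 Proof of Theorem 4

In this subsection, $\mathsf P$ denotes a factor $\varepsilon^{-C}$ whose exponent may change from line to line but depends only on $U$, and not on $p$. Finitely many such factors occur. We take $p_0$ so large that $\mathsf P\ell\le\varepsilon^2$ for each of them. We use the slow weight $Q$ and the sets $\Gamma_i(a)$ defined by
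$$Q=\min\big(1,e^{2(U-U(z))/\varepsilon}\big),\qquad\Gamma_i(a)=\{x\in D_i:u_i(x)\le a\varepsilon\}.$$

**Two barrier functions.** For a large fixed integer $m\ge2$, let
$$G_i(u)=e^{2(u-H_i)/\varepsilon}\Big(\frac{H_i-u}{u+\varepsilon}\Big)^m,\qquad\Phi_i=\int_0^{u_i}G_i(u)\,du\quad\text{on }D_i .$$
Extend $\Phi_i$ by a constant outside $D_i$, which gives a $C^2$ function. On $D_i$,
$$\mathcal L\Phi_i=\frac{G_i(u_i)}2\Big(\Delta U-\frac{m(H_i+\varepsilon)|\nabla U|^2}{(H_i-u_i)(u_i+\varepsilon)}\Big).$$
By (1), we can choose $m=m(U)$ so that
$$\mathcal L\Phi_i\le-G_i(u_i)\ \text{ on }D_i\setminus\Gamma_i(1),\qquad\mathcal L\Phi_i\le\mathsf Pe^{-2H/\varepsilon}\ \text{ on }\Gamma_i(1). \tag{13}$$
Directly from the definitions,
$$\Phi_i+|\nabla\Phi_i|\le\mathsf PQ\ \text{ on }D_i,\qquad G_i(u_i)\ge Q/\mathsf P\ \text{ where }u_i\le H_i-\varepsilon,\qquad\Phi_i\ge1/\mathsf P\ \text{ on }\partial D_i. \tag{14}$$

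Let $h$ and $\mathrm{cap}$ be as in Section 2.2, with $\Gamma_i=\Gamma_i(1)$.

**Lemma 8 (test function).** There is a smooth function $\chi:\mathbb R^d\to[0,1]$ such that:

(a) $|\nabla\chi|+|\nabla^2\chi|\le\mathsf PQ$;

(b) $\mathcal L\chi$ vanishes outside $O_1\cup O_2$, $|\mathcal L\chi|\le\mathsf Pe^{-2H/\varepsilon}$, and $-\int_{O_1}e^{-2V}\mathcal L\chi=\int_{O_2}e^{-2V}\mathcal L\chi=\mathrm{cap}$;

(c) $\chi\to\mathbf 1_{\Omega_1}$ uniformly on $O_1\cup O_2$ and pointwise on $\Omega_1\cup\Omega_2$.

*Proof.* The function $h$ takes values in $[0,1]$, equals $1$ on $\Gamma_1(1)$ and $0$ on $\Gamma_2(1)$, and solves $\mathcal Lh=0$ elsewhere. The maximum principle on $D_i\setminus\Gamma_i(1)$, with (13) and (14), gives
$$|h-\mathbf 1_{\Omega_1}|\le\mathsf P\Phi_i\le\mathsf PQ\quad\text{on }D_i. \tag{15}$$

Let $x\notin\Gamma_1(2)\cup\Gamma_2(2)$. On the ball of radius $c\varepsilon/(1+|x|)$ around $x$, we have $\mathcal Lh=0$ and the oscillation of $h$ is at most $\mathsf PQ(x)$. This follows from (15) if $U(x)\le U(z)-\varepsilon$, and from $Q(x)\ge e^{-2}$ otherwise. After rescaling this ball to unit size, the coefficients of the equation are bounded in $C^1$. Interior Schauder estimates then give
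$$|\nabla h(x)|+|\nabla^2h(x)|\le\mathsf P(1+|x|)^2Q(x).$$

We now remove the factor $(1+|x|)^2$. Outside a large fixed ball we have $Q=1$, $\nabla^2U\succeq c\,\mathrm{Id}$ and $\mathcal L|x|^6\le0$. Differentiating $\mathcal Lh=0$ there yields
$$\mathcal L|\nabla h|^2\ge\frac{2c}\varepsilon|\nabla h|^2,\qquad\mathcal L\|\nabla^2h\|_{HS}^2\ge\frac{4c}\varepsilon\|\nabla^2h\|_{HS}^2-\frac C\varepsilon\|\nabla^2h\|_{HS}|\nabla h| .$$
So $S=\|\nabla^2h\|_{HS}^2+C'|\nabla h|^2$ satisfies $\mathcal LS\ge0$ for a large constant $C'$. Since $S$ grows at most like $|x|^4$, we may apply the maximum principle to $S-\tau|x|^6$ and let $\tau\downarrow0$. This bounds $S$ by its maximum on the boundary of the ball, which is at most $\mathsf P$.

Using a smooth cutoff in the variable $u_i/\varepsilon$, let $\chi$ interpolate between $\mathbf 1_{\Omega_1}$ on $\Gamma_i(2)$ and $h$ outside $\Gamma_1(3)\cup\Gamma_2(3)$. The bounds above give (a) and the first two claims of (b). The integrals in (b) are the fluxes of $\frac12e^{-2V}\nabla h$ through $\partial O_i$. This field is divergence free outside the sets $\Gamma_i(1)$, so Green's formula shows that the fluxes are $-\mathrm{cap}$ and $\mathrm{cap}$.

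Uniform convergence in (c) follows from (15). The diffusion generated by $\varepsilon\mathcal L$ converges in probability to the gradient flow of $U$ on bounded time intervals. From $x\in\Omega_i$ it therefore reaches $O_i$ before the other ball with probability tending to one. The strong Markov property gives pointwise convergence. ∎

Recall that $\nu_i=\int_{O_i}e^{-V}$, and let $\pi_i=\nu_i^{-1}e^{-V}\mathbf 1_{O_i}$.

**Lemma 9 (local equilibrium).** Let $\mu\in\mathcal P_2$ and $I=I(\mu)$. There are $w_1,w_2\ge0$ such that, with $\rho_*=w_1\pi_1+w_2\pi_2$,
$$\|\rho-\rho_*\|_2\le\mathsf P(\sqrt I+\ell),\qquad\|\rho\|_2\le\mathsf P(1+\sqrt I),\qquad\int Q\rho^2\le\mathsf P\big(I+e^{-2H/\varepsilon}\big).$$

*Proof.* Let $O_i'$ be the ball with the same centre as $O_i$ and half its radius. We first construct a fixed smooth field $Y$, bounded with bounded derivative, that vanishes on $O_1'\cup O_2'$ and satisfies
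$$Y\cdot\nabla V-\tfrac12\operatorname{div}Y\ge\tfrac12\ \text{ outside }O_1\cup O_2,\qquad Y\cdot\nabla V-\tfrac12\operatorname{div}Y\ge-C\ \text{ everywhere}. \tag{16}$$
Near $z$, take $Y=\operatorname{diag}(-d,1,\dots,1)(x-z)$, in an eigenbasis of $\nabla^2U(z)$ whose first vector is the unstable direction. There $\operatorname{div}Y=-1$ and $Y\cdot\nabla U\ge c|x-z|^2$. Away from the critical points, take $Y=\nabla U/|\nabla U|$. Glue the two fields with a partition of unity, and cut off inside $O_i\setminus O_i'$. Then $Y\cdot\nabla U\ge0$ everywhere, and $Y\cdot\nabla U\ge c$ outside $O_1\cup O_2$ and the neighbourhood of $z$ on which $Y$ is linear. This gives (16).

Since $j=e^{-V}\nabla(\rho e^V)$, the Poincaré inequality for the strongly log-concave measure $e^{-2V}\mathbf 1_{O_i}$ provides $w_i\ge0$ such that
$$\|\rho-w_i\pi_i\|_{L^2(O_i)}\le C\|j\|_2 .$$
Integrating over $O_i$ gives $w_i\le1+C\|j\|_2$. On $O_i\setminus O_i'$ we have $\pi_i\le e^{-c/\varepsilon}$, so the $L^2$ norm of $\rho$ on these two annuli is at most $C\|j\|_2+e^{-c/\varepsilon}$. By (11) with $X=Y$, (16) and Young's inequality, a bound of the same form holds outside $O_1\cup O_2$. Therefore
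$$\|\rho-\rho_*\|_2\le C\|j\|_2+e^{-c/\varepsilon},\qquad\|\rho\|_2\le\mathsf P(1+\|j\|_2).$$
Lemma 7 with $Z=1$ now gives $\|j\|_2\le C\sqrt I+\mathsf P\ell(1+\|j\|_2)$, and hence $\|j\|_2\le C\sqrt I+\mathsf P\ell$. The first two claims follow.

For the third claim, let $\sigma$ be a smooth cutoff, equal to $0$ below $U(z)-2\varepsilon$ and to $1$ above $U(z)-\varepsilon$, with $|\sigma'|\le C/\varepsilon$. Put
$$X=\sigma(U)Y+\varepsilon^{-m'}(\nabla\Phi_1+\nabla\Phi_2).$$
The contribution of $\sigma(U)Y$ to $X\cdot\nabla V-\frac12\operatorname{div}X$ is at least $\frac12$ above the transition layer of $\sigma$, at least $-C/\varepsilon$ inside it, and zero below it. By (13) and (14), for $m'=m'(U)$ large,
$$X\cdot\nabla V-\tfrac12\operatorname{div}X\ge\tfrac12Q-\mathsf Pe^{-2H/\varepsilon},\qquad|X|\le\mathsf PQ .$$
We apply (11), Young's inequality and Lemma 7:
$$\int Q\rho^2\le\mathsf Pe^{-2H/\varepsilon}\|\rho\|_2^2+\mathsf P\int Q|j|^2\le\mathsf P\big(e^{-2H/\varepsilon}+I\big)+\mathsf P\ell^2\int Q\rho^2 .$$
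The last term is absorbed by the left-hand side. ∎

**Lemma 10 (one iteration).** Let $Z\in\{1,Q\}$, and let $f\in C^2$ satisfy $|\nabla f|+|\nabla^2f|\le\mathsf PZ$. Let $\mu^+$ be the image of $\mu\in\mathcal P_2$ under one step of (4). Then
$$\Big|\mu^+(f)-\mu(f)-\gamma\int\rho^2\mathcal Lf\Big|\le\gamma\,\mathsf P\ell\,\Big(I(\mu)+\int Z\rho^2\Big).$$

*Proof.* We have $|g_\mu|^2\le C\ell^{-d}I(\mu)$, and $\gamma\ell^{-d}\le C\ell^2$ by (6). Taylor's formula gives
$$\mu^+(f)-\mu(f)=-\gamma\mu(\nabla f\cdot g_\mu)+O\big(\gamma\mathsf P\ell^2I(\mu)\big).$$
Since $g_\mu=\omega*J$, identity (11) gives
$$\mu(\nabla f\cdot g_\mu)+\int\rho^2\mathcal Lf=\int\big(\omega*(\mu\nabla f)-\rho\nabla f\big)\cdot J+\int\rho\,\nabla f\cdot(J-j).$$
Because $Z$ is slow, $|\omega*(\mu\nabla f)-\rho\nabla f|\le\mathsf P\ell Z\tilde\rho$. We conclude with (10), the Cauchy–Schwarz inequality and Lemma 7. ∎

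**The kinetic equation.** Consider an iterate $\mu=\mu_n$, with $I=I(\mu_n)$ and $w_1,w_2$ as in Lemma 9. By (7) the second moment of $\mu$ is bounded, so $\rho$ has mass at most $C\varepsilon^2$ outside the ball of radius $1/\varepsilon$. Applying the Cauchy–Schwarz inequality inside this ball, we get $\|\rho-\rho_*\|_1\le o(1)+\mathsf P\sqrt I$. Thus, for every $\mathsf P$-Lipschitz function $f$ with values in $[0,1]$,
$$|\mu(f)-w_1\pi_1(f)-w_2\pi_2(f)|\le o(1)+\mathsf P\sqrt I. \tag{17}$$
Here and below, $o(1)$ is uniform in $n$. Write $y_n=\mu_n(\chi)$. Taking $f=\chi$ and $f=1-\chi$, and using Lemma 8(c), we obtain
$$|y_n-w_1|+|1-y_n-w_2|\le o(1)+\mathsf P\sqrt I. \tag{18}$$

Lemma 9 gives $\|\rho^2-\rho_*^2\|_1\le\mathsf P(\sqrt I+\ell)(1+\sqrt I)$. By Lemma 8(b),
$$\int\rho^2\mathcal L\chi=-\frac{\mathrm{cap}}{\nu_1^2}w_1^2+\frac{\mathrm{cap}}{\nu_2^2}w_2^2+O\big(\mathsf Pe^{-2H/\varepsilon}(\ell+\sqrt I+I)\big).$$
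Laplace's method gives $\nu_i\sim(2\boldsymbol\pi\varepsilon)^{d/2}(\det\nabla^2U(m_i))^{-1/2}e^{-U(m_i)/\varepsilon}$. With (3), this yields
$$\mathrm{cap}/\nu_1^2=(1+o(1))\,r_\varepsilon,\qquad\mathrm{cap}/\nu_2^2=(\alpha+o(1))\,r_\varepsilon .$$

We apply Lemma 10 with $f=\chi$ and $Z=Q$, and bound $\int Q\rho^2$ by Lemma 9. We also use (18), the inequalities $\mathsf P\sqrt I\le\varepsilon+\mathsf P^2I/\varepsilon$ and $e^{-2H/\varepsilon}\le r_\varepsilon$, and the fact that $\mathsf Pr_\varepsilon$ is exponentially small. The result is
$$y_{n+1}-y_n=\gamma r_\varepsilon\big[-y_n^2+\alpha(1-y_n)^2+o(1)\big]+O\big(\gamma\varepsilon^2I(\mu_n)\big).$$
By (7), the last terms sum to $O(\varepsilon)$ over all $n$. So $(y_n)$ is an Euler scheme for (9), with step $\gamma r_\varepsilon\to0$ and a total perturbation that vanishes on bounded time intervals. It takes values in $[0,1]$, where the right-hand side of (9) is Lipschitz. By Lemma 8(c) and dominated convergence, $y_0\to\mu_0(\Omega_1)$. The discrete Gronwall lemma gives
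$$y_{\lfloor t/(\gamma r_\varepsilon)\rfloor}\to w(t). \tag{19}$$

**Concentration of the last iterate.** Let $q\ge2$ be an integer. Define $\xi=\Theta(u_i^q)$ on $O_i$ and $\xi=1$ elsewhere. Here $\Theta$ is smooth, concave and nondecreasing, with $\Theta(0)=0$, and it reaches its maximum $1$ early enough that $\xi=1$ near $\partial O_i$. The function $\xi$ is smooth, does not depend on $\varepsilon$, and vanishes only at $m_1$ and $m_2$. On $O_i$ we have $cu_i\le|\nabla U|^2\le Cu_i$, so
$$\mathcal L\xi\le\Theta'(u_i^q)\,\mathcal L(u_i^q)\le\Theta'(u_i^q)\,u_i^{q-1}(C-cu_i/\varepsilon)\le C\varepsilon^{q-1}.$$

Let $T=\varepsilon^{-a}$ and $n\gamma\ge T$. By (7), there is $n'\le n$ with $(n-n')\gamma\le T$ and $I(\mu_{n'})\le C/(\varepsilon T)$. For $a=a(U)$ large, (17) gives $\mu_{n'}(\xi)=o(1)$. We sum Lemma 10, with $Z=1$, from $n'$ to $n$. Using $\|\rho\|_2^2\le\mathsf P(1+I)$ and (7), we get
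$$\mu_n(\xi)\le o(1)+\mathsf P\,(\varepsilon^{q-1}+\ell)\,(T+1/\varepsilon).$$
The exponent in $\mathsf P$ does not depend on $q$. Choosing $q$ and $p_0$ large makes the right-hand side $o(1)$.

This applies to $n=\lfloor t/(\gamma r_\varepsilon)\rfloor$, because $1/r_\varepsilon$ is exponentially large. Hence $\mu_n$ concentrates on $\{m_1,m_2\}$. Lemma 8(c) and (19) identify the two limiting weights. ∎

### B.3 Proof of Theorem 6

**The test function.** Fix a well $D_i$ and a small $s>0$. Constants may depend on $s$. Let $\Theta$ be smooth, with $0\le\Theta'\le1$, $\Theta(u)=u$ for $u\le H_i-2s$, and $\Theta$ constant on $[H_i-s,\infty)$. Put $\bar u=\Theta(u_i)$ on $D_i$ and extend it by that constant. The field $a=\nabla\bar u$ is smooth and compactly supported, and $a\cdot\nabla U\ge|a|^2$.

With $b=H_i-3s$, define
$$\zeta(u)=\Big(e^{-(2-s)(u-b)/\varepsilon}+e^{(2H_i/s)(u-b)/\varepsilon}\Big)^{-1},\qquad Z=\zeta(\bar u),\qquad F=\frac1\beta\int_{-\infty}^{\bar u}\zeta(u)\,du .$$
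Here $\beta\asymp\varepsilon$ is chosen so that $F=1=\max F$ outside $D_i$. The weight $Z$ is slow, and
$$F\le CZ\le Ce^{(2-s)(\bar u-b)/\varepsilon}\ \text{ on }\{\bar u\le b\},\qquad F\ge c\ \text{ on }\{\bar u\ge b\}. \tag{20}$$
Since $\varepsilon\zeta'\le(2-s)\zeta$, we also have
$$\beta\nabla F=Za,\qquad\varepsilon\beta\,\nabla^2F\preceq Z\big((2-s)\,a\otimes a+C\varepsilon\,\mathrm{Id}\big). \tag{21}$$
Finally, set $\eta_i=e^{-(2-s)(H_i-4s)/\varepsilon}$. By (1) and the definition of $\zeta$,
$$|a|\ge c\ \text{ on }\{s\le\bar u\le H_i-2s\},\qquad Z\le\eta_i\ \text{ elsewhere}. \tag{22}$$

**Lemma 11.** For every $\mu\in\mathcal P_2$, one step of (4) moves each point of $D_i$ by at most $C\varepsilon\ell$, and
$$\mu^+(F)\le\mu(F)+\frac\gamma{\varepsilon^2}\Big(C\eta_i\ell^{-d}-c\int Z\rho^2\Big).$$

*Proof.* For the Gaussian kernel,
$$g_\mu(x)=\int k(x,x')\Big[\nabla V(x')-\frac{x-x'}{2\ell^2}\Big]d\mu(x'),\qquad k(x,x')=\int\omega(y-x)\,\omega(y-x')\,dy. \tag{23}$$
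Under $\mathbb E_y$, let $X,X'$ be independent with law $\omega(y-x)\mu(dx)/\rho(y)$. Symmetrizing the repulsive term gives
$$-\mu(\nabla F\cdot g_\mu)=\int\rho(y)^2\,\mathbb E_y[\Psi]\,dy,\qquad\Psi=\frac{(\nabla F(X)-\nabla F(X'))\cdot(X-X')}{4\ell^2}-\nabla F(X)\cdot\nabla V(X').$$

*Freezing the coefficients.* Let $R=(|X-y|+|X'-y|)/\ell$. The segment $[X,X']$ lies within distance $\ell R$ of $y$. On this segment, $|Z/Z(y)-1|\le C(\ell/\varepsilon)Re^{R}$. The functions $a$ and $a\cdot\nabla U$ are bounded and Lipschitz, and $|\nabla U(X)-\nabla U(X')|\le C\ell R$. Therefore (21) gives
$$\varepsilon\beta\,\Psi\le Z(y)\Big[(2-s)\frac{(a(y)\cdot(X-X'))^2}{4\ell^2}-|a(y)|^2+C\Big(\varepsilon+\frac\ell\varepsilon\Big)e^{2R}\Big].$$
Since $\rho^2\,\mathbb E_y[e^{2R}]=\tilde\rho^2$, Lemma 7 shows that the last term contributes $o(1)\int Z\rho^2$.

*Bounding the repulsion.* With $a=a(y)$,
$$\mathbb E_y\big[(a\cdot(X-X'))^2\big]\le2\,\mathbb E_y\big[(a\cdot(X-y))^2\big]=2\ell^2|a|^2+2\ell^4\,\frac{a\cdot\nabla^2\rho\,a}{\rho}.$$
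The last term has a favourable sign after integration by parts:
$$\ell^2\int Z\rho\;a\cdot\nabla^2\rho\,a=-\ell^2\int Z\,(a\cdot\nabla\rho)^2-\ell^2\int\rho\,\nabla\rho\cdot\operatorname{div}(Za\otimes a)\le C\frac\ell\varepsilon\int Z\rho\tilde\rho .$$
Combining these bounds with Lemma 7, (22) and $\|\rho\|_2^2\le C\ell^{-d}$, we obtain
$$-\varepsilon\beta\,\mu(\nabla F\cdot g_\mu)\le\int Z\rho^2\Big(-\frac s2|a|^2+o(1)\Big)\le-c\int Z\rho^2+C\eta_i\ell^{-d}. \tag{24}$$

*The discretization error.* The well $D_i$ is bounded and $\ell\le\varepsilon$. So for $x\in D_i$, (23) gives
$$|g_\mu(x)|\le\frac C\ell\int\Big(1+\frac{|x-x'|}\ell\Big)k(x,x')\,d\mu(x')\le C\ell^{-d-1}.$$
By (6), $\gamma|g_\mu|\le C\varepsilon\ell$ on $D_i$, which is the first claim. Next we use the second bound for one factor $|g_\mu|$, and the first bound for the other. With the factorization of $k$ in (23), the slowness of $Z$ and Lemma 7, this gives
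$$\int_{D_i}Z|g_\mu|^2d\mu\le C\ell^{-d-2}\int Z\tilde\rho^2\le C\ell^{-d-2}\int Z\rho^2 .$$
By (21), the remainder $F(x-\gamma g_\mu)-F(x)+\gamma\nabla F\cdot g_\mu$ is at most $C\gamma^2\varepsilon^{-2}Z|g_\mu|^2$ on $D_i$. Outside $D_i$ it is nonpositive, because $F$ is maximal there. Since $\gamma\ell^{-d-2}\le C\varepsilon$, its integral against $\mu$ is at most $o(\gamma\varepsilon^{-2})\int Z\rho^2$. This is absorbed by the negative term in (24). ∎

**Part (i).** Choose $s$ so small that $K\subset\{\bar u\le b-s\}$ and $(2-s)(H_i-4s)>2H_i-\delta$. By (20), $\sup_KF\to0$. Summing Lemma 11, we get
$$1-\mu_n(D_i)\le\mu_n(F)\le\mu_0(F)+Cn\gamma\,\varepsilon^{-2}\ell^{-d}\eta_i\le1-\mu_0(K)+o(1).$$

**Part (ii).** Let $F_1,F_2$ be the test functions of the two wells. Let $S_i$ be the set of indices of the particles that start in $D_i$, and put
$$E_n^i=\frac1N\sum_{j\in S_i}F_i(X_n^j).$$
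By (20) and the assumption on the initial positions, $E_0^i\le Ce^{-(2-s)(H/2-3s)/\varepsilon}$. Since $N\le e^{(H-\delta)/\varepsilon}$, we can choose $s<H/6$ so small that
$$NE_0^i\to0\qquad\text{and}\qquad N^2\eta_i\to0,\qquad i=1,2. \tag{25}$$

We prove the following by induction on $n$, for both wells at once and for a suitable constant $C_1$:

- every particle of $S_i$ lies in $D_i\cap\{u_i<H_i-3s\}$;
- $E_n^i\le\max(E_0^i,\,C_1N\eta_i)$.

Both statements hold for $n=0$. Suppose that they hold at step $n$. Each particle moves by at most $C\varepsilon\ell$, so it is still in its own well at step $n+1$. The particles of the other well therefore have $F_i=1$ before and after the step, and
$$\mu_{n+1}(F_i)-\mu_n(F_i)=E_{n+1}^i-E_n^i .$$
Keeping only the diagonal terms of $\rho^2$, and using (20), we have
$$\int Z\rho^2\ge\frac1{N^2}\sum_{j\in S_i}\int Z(y)\,\omega(y-X_n^j)^2\,dy\ge\frac{c\,\ell^{-d}}{N^2}\sum_{j\in S_i}Z(X_n^j)\ge\frac{c\,\ell^{-d}}N\,E_n^i .$$
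Put $\tau=\gamma\varepsilon^{-2}\ell^{-d}$, which tends to zero by (6). Lemma 11 gives
$$E_{n+1}^i\le\Big(1-\frac{c\tau}N\Big)E_n^i+C\tau\eta_i .$$
With $C_1=C/c$, the right-hand side is a convex combination of $E_n^i$ and $C_1N\eta_i$. This proves the second statement at step $n+1$.

By (25), every $j\in S_i$ then satisfies $F_i(X_{n+1}^j)\le NE_{n+1}^i=o(1)$, uniformly in $n$. By the second bound in (20), $u_i(X_{n+1}^j)<H_i-3s$. This proves the first statement and completes the induction. ∎
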